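\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\naturals}{\mathbb N}
\newcommand{\reals}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\ee}{\mathrm e}
\newcommand{\Edir}{E^{\mathrm{dir}}}
\newcommand{\new}{{\mathrm{new}}}
\newcommand{\TF}{{\rm TangleFree}(\ge\nu,<r)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

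\begin{document}

\title[Tangles of Growing Order]
{Tangles of Growing Order and Exponential Bounds for the New Eigenvalues
of Random Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C80; Secondary 05C50, 60B20}

\begin{abstract}
Friedman and Kohler showed that in their basic models of random degree $n$
covers of a regular Ramanujan graph, the probability of a new eigenvalue
beyond the Alon bound falls below any fixed power of $n$ once covers with
tangles of bounded order are discarded. We let the order of the tangles
grow, up to a constant times $n$, and we allow any fixed connected base
graph $B$ whose Hashimoto matrix has Perron eigenvalue $\mu_1(B)>1$.

For fixed $\nu\ge\mu_1^{1/2}(B)$ and $\epsilon>0$, in every basic model, the
probability that a cover has a new Hashimoto eigenvalue of modulus at least
$\nu+\epsilon$ but no $(\ge\nu)$-tangle of order less than $r$ is at most
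$(Cr/n)^r$, with $C$ independent of $r$ and $n$. In the permutation model,
if $\mu_1^{1/2}(B)<\nu<\nu+\epsilon\le\mu_1(B)$, this probability is
$\exp(-\Theta(r\log(n/r)))$ for all $r\le cn$. The upper bound comes from a
structure theorem: for a fixed self-adjoint local operator, except with
exponentially small probability, one small subgraph determines all outlying
new eigenvalues, with multiplicities and to any fixed accuracy, and their
eigenfunctions are concentrated near it. The proofs are self-contained and
use no asymptotic expansion of traces.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $G$ be a random cover of large degree $n$ of a fixed graph $B$. The
relativized Alon conjecture \cite{F03} asserts that with high probability no
new adjacency eigenvalue of $G$ exceeds the spectral radius of the universal
cover by more than $\epsilon$ in absolute value. It was proved by Friedman
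\cite{F08} for random regular graphs, by Friedman and Kohler \cite{FK1} for
regular $B$ (see also Bordenave \cite{Bor}), and by Bordenave and Collins
\cite{BC} in general. The probability of failure is only polynomially small,
because $G$ may contain a \emph{tangle}, a small subgraph dense enough to
create a large eigenvalue. A fixed subgraph of \emph{order} $r$, that is, with
$r$ more edges than vertices, appears with probability $O(n^{-r})$.

This article concerns how completely tangles account for the failures. The
main theorem of \cite{FK6} states that if $B$ is regular and Ramanujan, then
the \emph{algebraic power} $\tau_{\rm alg}$ of each basic model is $+\infty$.
In other words, by discarding covers that have tangles of a large enough fixed
order, one pushes the probability of failure below any prescribed power of
$n$.

Much more is now known on this polynomial scale. Chen, Garza-Vargas, Tropp
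and van Handel \cite{CGTV} found the order of magnitude of the tail of the
second eigenvalue in the permutation model of regular graphs, which follows a
``staircase'' of powers of $n$. Parraud \cite{Par} recently proved bounds
$O(n^{-r})$, for each fixed $r$, for arbitrary self-adjoint polynomials in
uniform random permutations, and a staircase theorem for covers of arbitrary
base graphs. These results rest on expansions of expected traces to a fixed
order in $1/n$. Earlier, Addario-Berry and Griffiths \cite{AG} had shown by
direct counting that large new eigenvalues come from small subgraphs, with
polynomially small error probability and the loss of a large constant factor
in the eigenvalue.

We go from the polynomial scale to the exponential one. For any connected $B$
with $\mu_1(B)>1$ and any basic model, we show that a large new eigenvalue
occurs without a corresponding tangle of order less than $r$ with probability
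at most
$$
(Cr/n)^r ,
$$
for all $r$ and $n$ at once. For fixed $r$ this gives $\tau_{\rm alg}=+\infty$
without the Ramanujan hypothesis. For $r=n^\alpha$ with $0<\alpha<1$ it gives
$\exp(-cn^\alpha\log n)$, and for $r$ a small multiple of $n$ it gives
$\ee^{-cn}$. In the permutation-involution model, and in the natural range of
thresholds, we prove a lower bound $(r/n)^{C'r}$. So the exponent has the
right order of magnitude on every scale, although we do not determine its
constant.

The bound is deduced from a description of all outlying eigenvalues of any
fixed self-adjoint local operator on $G$. We define a small subgraph $K$ of
$G$, its \emph{core}, by maximizing a linear function of the numbers of edges
and vertices. Outside an event of probability $\ee^{-cn}$, the outliers of $G$
agree, up to $\epsilon$ and with multiplicities, with those of the graph
obtained by attaching trees to $K$, and their eigenfunctions live near $K$. As
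an application we extend the staircase of \cite{CGTV}, at the upper end of the
spectrum, from one outlier to $k$ outliers for any $k=n^{o(1)}$.

The proof splits a test function into a part with bounded values and a part
with small support. On a sparse support, we bound the relevant quadratic form
from below by the Euler characteristics of level sets. A bounded function that
violates the Alon bound makes a certain Gaussian partition function
exponentially larger than its mean, so Markov's inequality applies. Neither
step loses a constant factor. We use no earlier theorem on the spectra of
random graphs, so the case $r=1$ is also a new proof of the absence of outliers
established in \cite{F08,BC}.

Several of the ideas have precedents. Splitting a test vector by the size of
its entries goes back to Kahn and Szemer\'edi \cite{FKS}, and is developed for
covers in \cite{AG}. Backhausz and Szegedy \cite{BS} combined first moment
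entropy inequalities with added Gaussian noise to study almost eigenvectors,
using Friedman's theorem to locate the eigenvalues. Austin \cite{Aus} used an
annealed entropy to study large deviations from strong convergence for Haar
unitary matrices. Other sources are noted where they are used.

Section~\ref{se_defs} fixes notation, and Section~\ref{se_main} states our
results. Sections~\ref{se_sparse}, \ref{se_core} and~\ref{se_bounded} supply
the three ingredients: sparse supports, the core, and bounded functions. We
assemble them into the structure theorem in Section~\ref{se_structure}, and
deduce the bounds on tangle-free covers in Section~\ref{se_tangles}.
Section~\ref{se_bouquet} treats $k$ outliers in random regular graphs.

\section{Review of Definitions}\label{se_defs}

Our terminology mostly follows \cite{FK1,FK6}.

\subsection{Graphs}

A graph $G$ has vertices $V_G$, directed edges $\Edir_G$, tail and head maps
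$t,h$, and an involution $\iota$ of $\Edir_G$ with $t\iota=h$. The set $E_G$ of
edges is the set of orbits of $\iota$. A fixed point of $\iota$ is a
\emph{half-loop}; other edges with equal ends are \emph{whole-loops}. The degree
of $x$ is the number of directed edges with tail $x$. For finite $G$ put
$$
\ord(G)=\#E_G-\#V_G,\qquad \chi(G)=\#V_G-\tfrac12\#\Edir_G\ge-\ord(G).
$$
A nonempty subgraph of a finite connected graph $\psi$ has order at most
$\ord(\psi)$, since the missing vertices can be added one at a time, each with
an edge. For $U\subset V_G$, let $G[U]$ be the induced subgraph, let
$\ord_G(U)=\ord(G[U])$, and let $N_R(U)$ be the set of vertices within distance
$R$ of $U$.

A walk $e_1\cdots e_k$ is \emph{non-backtracking} if $e_{i+1}\ne\iota e_i$ for
all $i$. The adjacency matrix of $G$ is $A_G$, and its Hashimoto matrix $H_G$ is
given by
$$
(H_Gy)(e)=\sum_{te'=he,\ e'\ne\iota e}y(e').
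$$
For finite $G$, the spectral radius $\mu_1(G)$ of $H_G$ is the exponential
growth rate of the number of non-backtracking walks; it is $0$ if $G$ has no
edges.

\subsection{Covers and the Basic Models}

Throughout, $B$ is a fixed finite connected graph with at least one edge, and
$\Delta\ge2$ bounds its degrees. A graph with a morphism $\pi\colon X\to B$ is a
\emph{cover} (respectively, is \emph{\'etale}) if for each $x\in V_X$ the map
$\pi$ is a bijection (an injection) from the directed edges with tail $x$ to
those with tail $\pi x$. Covers may be infinite or disconnected. In any cover,
$\#N_R(U)\le\Delta^{R+1}\#U$. The universal cover of $B$ is a tree $T$, whose
automorphisms over $B$ are transitive on each fibre.

Permutations $\sigma(e)$ of $[n]=\{1,\dots,n\}$, for $e\in\Edir_B$, with
$\sigma(\iota e)=\sigma(e)^{-1}$, define a cover $G$ with vertex set
$V_B\times[n]$. It has a directed edge from $(te,i)$ to $(he,\sigma(e)i)$ for
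each $e$ and $i$. In a \emph{basic model} $\cC_n(B)$, the permutations
belonging to different edges are independent, and:
\begin{enumerate}
\item if $e$ is not a half-loop, $\sigma(e)$ is either a uniform permutation or
a uniform $n$-cycle, the choice being fixed for each edge;
\item if $e$ is a half-loop, $\sigma(e)$ is uniform among involutions with at
most one fixed point.
\end{enumerate}
This includes all the basic models of \cite{FK6}. The model that uses uniform
permutations throughout (1) is the \emph{permutation-involution model}, or the
\emph{permutation model} if $B$ has no half-loops. We write $\Prob$ for
probability in $\cC_n(B)$.

A function on $V_G$ or $\Edir_G$ is \emph{new} if it sums to zero on every
fibre. New functions are preserved by $A_G$ and $H_G$. The eigenvalues of the
restrictions are the \emph{new eigenvalues}, and $\rho^\new$ denotes their
largest modulus. Let $P$ be the orthogonal projection onto the new functions
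$V_G\to\reals^D$. Then $\|Pf\|_\infty\le2\|f\|_\infty$, and by Cauchy--Schwarz
\begin{equation}\label{eq_old}
\|f-Pf\|^2\le\frac{\#\supp f}{n}\,\|f\|^2 .
\end{equation}
Here $\|f\|$ is the $\ell^2$ norm for counting measure, and
$\|f\|_\infty=\max_x|f(x)|$.

\subsection{Tangles and Completions}

A \emph{$(\ge\nu)$-tangle} is a finite connected graph $\psi$ with
$\mu_1(\psi)\ge\nu$. We write $\TF$ for the set of graphs in which no subgraph
is a $(\ge\nu)$-tangle of order less than $r$.

Let $\psi$ be finite and \'etale over $B$, for example a subgraph of a cover.
For each vertex $x$ and each directed edge at $\pi x$ that has no lift at $x$,
attach a lift leading to a new vertex. Repeating this round after round gives a
cover $\psi^+$, the \emph{completion} of $\psi$. It consists of $\psi$ with trees
attached. The completion of a single vertex is $T$, and that of the empty graph
is empty.

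\subsection{Local Operators}

If $x$ is a vertex of a cover and $w$ is a walk in $B$ starting at $\pi x$, let
$xw$ be the end of the lift of $w$ that starts at $x$. The map $x\mapsto xw$ is
a bijection between two fibres.

\begin{definition}
A \emph{local operator} $M$ of \emph{range} $R$ is a family of real $D\times D$
matrices $a_w$, indexed by the non-backtracking walks in $B$ of length between
$0$ and $R$, such that reversing $w$ transposes $a_w$. On a cover $X$ it defines
the self-adjoint operator
$$
(M_Xf)(x)=\sum_{w\text{ from }\pi x}a_wf(xw),\qquad f\in\ell^2(V_X;\reals^D).
$$
We put $\Lambda(M)=1+\sum_w\|a_w\|$, which bounds the norm of $M_X$ on $\ell^2$
and on $\ell^\infty$.
\end{definition}

The adjacency operator is local, and so is any real polynomial in a local
operator. For $G\in\cC_n(B)$, the operator $M_G$ commutes with $P$. If $B$ is a
bouquet of whole-loops, local operators are the self-adjoint polynomials in the
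permutation matrices with real matrix coefficients. Complex coefficients reduce
to real ones by doubling $D$, which doubles all multiplicities.

For $J\subset\reals$, let $\cN(M_X;J)$ be the rank of the spectral projection
of $M_X$ for $J$, and let $\cN^\new(M_G;J)$ be the number of new eigenvalues of
$M_G$ in $J$. The closed $\epsilon$-neighbourhood of $J$ is $J^\epsilon$.

Constants may depend on $B$, the model, the operator, and parameters such as
$\nu$ and $\epsilon$. They never depend on $n$ or $r$.

\section{The Main Theorems}\label{se_main}

\subsection{Earlier Results}

We recall two results for comparison; neither is used in our proofs.

Let $B$ be $d$-regular and $(d-1)^{1/2}<\nu<d-1$. Count the new adjacency
eigenvalues of modulus greater than $\nu+(d-1)/\nu+\epsilon$, and multiply by
the indicator of $\TF$. Friedman and Kohler show that for small $\epsilon$ the
expectation has order $n^{-\tau_{\rm alg}(\nu,r)}$, where an infinite exponent
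means decay faster than every power. They define $\tau_{\rm alg}$ as the
supremum of $\tau_{\rm alg}(\nu,r)$ over $\nu$ and $r$.

\begin{theorem}[Friedman and Kohler \cite{FK6}]\label{th_FK}
If $B$ is $d$-regular and Ramanujan, with $d\ge3$, then $\tau_{\rm alg}=+\infty$
in each of their basic models.
\end{theorem}

In our notation, Theorem~1.1 of Parraud \cite{Par} concerns a scalar
self-adjoint polynomial $M$ in the permutation model over a bouquet. For fixed
$r$ and $\epsilon$, with probability $1-O(n^{-r})$, every eigenvalue of $M_G$ is
within $\epsilon$ of the trivial eigenvalue or of $\Spec M_{\psi^+}$ for some
connected \'etale $\psi$ of order less than $r$.

\subsection{The Main Result}

\begin{theorem}\label{th_main}
Let $B$ be connected with $\mu_1(B)>1$, and let $\cC_n(B)$ be a basic model. Fix
$\nu\ge\mu_1^{1/2}(B)$ and $\epsilon>0$, and put
$$
p(n,r)=\Prob\bigl[G\in\TF\ \text{ and }\ \rho^\new(H_G)\ge\nu+\epsilon\bigr].
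$$
\begin{enumerate}
\item There is a constant $C$ such that for all $n,r\in\naturals$,
$$
p(n,r)\le(Cr/n)^r .
$$
\item In the permutation-involution model, if $\nu>\mu_1^{1/2}(B)$ and
$\nu+\epsilon\le\mu_1(B)$, there are $c,C'>0$ such that
$$
p(n,r)\ge(r/n)^{C'r}\qquad\text{whenever } 1\le r\le cn .
$$
\end{enumerate}
\end{theorem}

The condition $\nu+\epsilon\le\mu_1(B)$ in (2) is necessary, as
$\mu_1(G)=\mu_1(B)$. For regular base graphs, part (1) gives the following
strengthening of Theorem~\ref{th_FK}.

\begin{corollary}\label{co_regular}
Let $B$ be connected and $d$-regular with $d\ge3$, let $\cC_n(B)$ be a basic
model, and fix $\nu\ge(d-1)^{1/2}$ and $\epsilon>0$. There is a $C$ such that for
all $n,r\in\naturals$,
$$
\Prob\Bigl[G\in\TF,\ \ \rho^\new(A_G)\ge\nu+\frac{d-1}{\nu}+\epsilon\Bigr]
\le(Cr/n)^r .
$$
In particular, $\tau_{\rm alg}=+\infty$.
\end{corollary}

\subsection{The Structure of the Outliers}

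\begin{theorem}\label{th_structure}
Let $\cC_n(B)$ be a basic model over a connected graph $B$, let $M$ be a local
operator, let $0<\epsilon<1$, and put
$$
\Omega=\{\lambda\in\reals:\dist(\lambda,\Spec M_T)\ge\epsilon\}.
$$
There are constants $c,C,R>0$, and a rule that assigns to each $G$ a possibly
empty induced subgraph $K$, such that the following holds for all sufficiently
large $n$.
\begin{enumerate}
\item Each component $\psi$ of $K$ satisfies $\#V_\psi\le C\ord(\psi)$, and
$$
\Prob[\ord(K)\ge r]\le(Cr/n)^r\qquad\text{for all }r\in\naturals.
$$
\item With probability at least $1-\ee^{-cn}$, both of the following hold.
\begin{enumerate}
\item For every compact interval $J\subset\Omega$,
$$
\cN^\new(M_G;J)\le\cN(M_{K^+};J^\epsilon),\qquad
\cN(M_{K^+};J)\le\cN^\new(M_G;J^\epsilon).
$$
\item We have $\#N_R(V_K)\le\epsilon n$, and every $f$ in the span of the new
eigenfunctions of $M_G$ with eigenvalues in $\Omega$ satisfies
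$$
\sum_{x\notin N_R(V_K)}|f(x)|^2\le\epsilon\|f\|^2 .
$$
\end{enumerate}
\end{enumerate}
\end{theorem}

The theorem covers outliers in the gaps of $\Spec M_T$ as well as those beyond
its ends. Since the error probability in (2) is exponentially small, (a) and (b)
still hold with high probability after conditioning on any event of probability
$\ee^{-o(n)}$.

\begin{corollary}\label{co_local}
In the setting of Theorem~\ref{th_structure} there is a $C$ such that for all
$n,r\in\naturals$, the following holds with probability at least $1-(Cr/n)^r$.
At most $C(r-1)$ new eigenvalues of $M_G$ lie in $\Omega$, and each of them is
within $\epsilon$ of $\Spec M_{\psi^+}$ for some connected subgraph
$\psi\subset G$ with $\ord(\psi)<r$ and $\#V_\psi\le Cr$.
\end{corollary}

Besides making the bound of \cite[Theorem~1.1]{Par} uniform in $r$, this finds
$\psi$ inside $G$. It also shows that on new functions no exception is needed
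for the trivial eigenvalue, which \cite{Par} leaves open for coefficients of
arbitrary sign.

\subsection{Many Outliers in a Random Regular Graph}

Let $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ be the eigenvalues of $A_G$.

\begin{theorem}\label{th_staircase}
Let $d\ge4$ be even, and let $\cC_n(B)$ be the permutation model over the bouquet
of $d/2$ whole-loops. Let $m\in\naturals$ and $\nu,\lambda$ satisfy
$$
\max\bigl(2m-1,(d-1)^{1/2}\bigr)<\nu<2m+1\le d-1,\qquad
\lambda=\nu+\frac{d-1}{\nu}.
$$
There is a $C$ such that for all sufficiently large $n$,
$$
\frac{n^{-mk}}{2\,k!}\le\Prob[\lambda_{k+1}(G)>\lambda]\le(Ck/n)^{mk},
$$
where the upper bound holds for $1\le k<n$ and the lower bound for
$1\le k\le n^{1/3}$. In particular, the probability is $n^{-(m+o(1))k}$ if
$k=n^{o(1)}$.
\end{theorem}

For $k=1$ the exponent $m$ is that of \cite[Theorem~3.6]{CGTV}.

\section{Positivity on Sparse Sets}\label{se_sparse}

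The goal of this section is Lemma~\ref{le_sparse}: a local operator that is
non-negative on $T$ is almost non-negative on the sparse parts of any cover. We
call a local operator $L$ \emph{positive} if $L_T\ge aI$ for some $a>0$.

\subsection{Reduction to Range One}

We begin with a form of the linearization trick (compare \cite{HT,BC}). Fix $R$.
For a function $f$ on a cover, let $(\Phi f)(x)$ be the vector indexed by the
non-backtracking walks $w$ in $B$ of length at most $R$, whose $w$-component is
$f(xw)$ if $w$ starts at $\pi x$, and $0$ otherwise. The map $\Phi$ is bounded on
$\ell^2$ and on $\ell^\infty$, uniformly over covers. It takes new functions to new
functions, and $\supp\Phi f\subset N_R(\supp f)$.

\begin{lemma}\label{le_linear}
If $L$ is a positive local operator of range $R$, there is a positive local
operator $Q$ of range one such that $\ip{f}{L_Xf}=\ip{\Phi f}{Q_X\Phi f}$ for
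every cover $X$ and every $f\in\ell^2$.
\end{lemma}

\begin{proof}
Let $L=(a_w)$. For a function $F$ with values in the same space as $\Phi f$, let
$F_0(x)$ be the component of $F(x)$ at the walk of length zero at $\pi x$. Define
\begin{align*}
\ell(F)&=\sum_x\ \sum_{w\text{ from }\pi x}\ip{F_0(x)}{a_wF(x)_w},\\
s(F)&=\sum_x\Bigl(\ \sum_{w=ew'\text{ from }\pi x}|F(x)_w-F(xe)_{w'}|^2
+\sum_{w\text{ not from }\pi x}|F(x)_w|^2\Bigr),
\end{align*}
where $e$ is the first edge of $w$. Both are quadratic forms of local operators
of range one, and $\ell(\Phi f)=\ip{f}{L_Xf}$, while $s(\Phi f)=0$. Telescoping
along $w$ gives $\|F-\Phi F_0\|^2\le C_0s(F)$ for a constant $C_0$. On $T$ we have
$$
\ell(F)\ge a\|F_0\|^2-\Lambda(L)\,\|F_0\|\,\|F-\Phi F_0\| .
$$
Hence for large $C$,
$$
\ell(F)+Cs(F)\ge\tfrac a2\|F_0\|^2+\|F-\Phi F_0\|^2,
$$
which is at least a positive multiple of $\|F\|^2$. Let $Q$ be the operator of
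the form $\ell+Cs$.
\end{proof}

\subsection{The Bethe Decomposition}

Let $Q$ be positive of range one, with coefficients $a_v$ ($v\in V_B$) and $a_e$
($e\in\Edir_B$), and let $\Sigma=Q_T^{-1}$. Let $\Sigma_v$ be the $D\times D$ block
of $\Sigma$ at a vertex over $v$. Let $\Sigma_e$ be the $2D\times2D$ block at the
tail and head of a directed edge over $e$. These blocks are positive definite
and do not depend on the chosen lifts. Let $q_v(z)$ and $q_e(z,z')$ be the
quadratic forms of $\Sigma_v^{-1}$ and $\Sigma_e^{-1}$. A vertex or edge of a cover,
when used as a subscript, stands for its image in $B$. For a function $Y$ of
$Q_T$, let $\tr_BY=\sum_x\Tr Y_{xx}$, where $x$ runs over one lift of each vertex of
$B$.

The next lemma is the standard Bethe formula for a Gaussian Markov field on a
tree (see \cite{WJ}), in the form we need.

\begin{lemma}\label{le_bethe}
We have $q_e(z,z')\ge\max\bigl(q_{te}(z),q_{he}(z')\bigr)$. Put
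$$
b_e(z,z')=q_e(z,z')-q_{te}(z)-q_{he}(z').
$$
Then on every cover $X$,
\begin{equation}\label{eq_bethe}
\ip{F}{Q_XF}=\sum_{x\in V_X}q_x(F(x))+\frac12\sum_{e\in\Edir_X}b_e(F(te),F(he)).
\end{equation}
Moreover,
\begin{equation}\label{eq_det}
\tr_B\log\Sigma=\sum_{v\in V_B}(1-\deg v)\log\det\Sigma_v
+\frac12\sum_{e\in\Edir_B}\log\det\Sigma_e .
\end{equation}
\end{lemma}

\begin{proof}
For finite $U\subset V_T$, the minimum of $\ip{F}{Q_TF}$ subject to $F|_U=z$ is
$\ip{z}{(\Sigma_{UU})^{-1}z}$; it is attained at $F=\Sigma(\Sigma_{UU})^{-1}z$. Thus
$q_v$ and $q_e$ are constrained minima. The first claim holds because an extra
constraint cannot decrease a minimum.

For $e\in\Edir_T$, let $m_e(z)$ be the minimum of
$2\ip{z}{a_eF(he)}+\ip{F}{Q_TF}$ over those $F$ that are supported on the side of
$e$ containing $he$. It depends only on the image of $e$ in $B$. Prescribing $F$ at
a vertex, or at both ends of an edge, decouples the remaining branches of $T$.
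Therefore
$$
q_v(z)=\ip{z}{a_vz}+\sum_{te=v}m_e(z),\qquad
b_e(z,z')=2\ip{z}{a_ez'}-m_e(z)-m_{\iota e}(z').
$$
When these are substituted into the right side of \eqref{eq_bethe}, the terms
$m_e$ cancel and the left side remains.

Comparing coefficients in \eqref{eq_bethe} on $T$ gives, in block notation,
$$
a_v=(1-\deg v)\Sigma_v^{-1}+\sum_{te=v}(\Sigma_e^{-1})_{11},\qquad
a_e=(\Sigma_e^{-1})_{12}.
$$
Now replace $Q$ by $Q+sI$ with $s\ge0$, and differentiate in $s$, so that
$\dot\Sigma=-\Sigma^2$. The left side of \eqref{eq_det} has derivative
$-\tr_B\Sigma$. Using the symmetry between $e$ and $\iota e$, the right side has
derivative
$$
\sum_v(1-\deg v)\Tr(\Sigma_v^{-1}\dot\Sigma_v)
+\sum_e\Tr\bigl((\Sigma_e^{-1})_{11}\dot\Sigma_{te}
+(\Sigma_e^{-1})_{12}(\dot\Sigma_e)_{21}\bigr).
$$
By the formulas for the coefficients, applied to $Q+sI$, this equals
$\tr_B((Q_T+sI)\dot\Sigma)=-\tr_B\Sigma$. So the two sides of \eqref{eq_det} differ
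by a constant. As $s\to\infty$ we have $s\Sigma\to I$ in norm, and both sides are
$-D(\#V_B)\log s+o(1)$. Hence the constant is zero.
\end{proof}

\subsection{An Euler Characteristic Bound}

\begin{definition}
A set $Y$ of vertices of a graph $X$ is \emph{$(\eta,s)$-sparse} if
$\ord_X(U)\le\eta\,\#U$ for all $U\subset Y$ with $\#U\le s$. It is
\emph{$\eta$-sparse} if this holds for all finite $U\subset Y$.
\end{definition}

\begin{lemma}\label{le_sparse}
Let $L$ be a local operator of range $R$ with $L_T\ge0$, and let $\beta>0$. There
is an $\eta\in(0,1)$ such that for every cover $X$, and every $f\in\ell^2$ for
which $N_R(\supp f)$ is $\eta$-sparse,
$$
\ip{f}{L_Xf}\ge-\beta\|f\|^2 .
$$
\end{lemma}

For adjacency matrices this is close to Hayes' bound \cite{Hay} on the spectral
radius of a graph that has an orientation with small outdegrees.

\begin{proof}
Apply Lemma~\ref{le_linear} to $L+(\beta/2)I$ to obtain $Q$. Put $F=\Phi f$ and
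$u(x)=q_x(F(x))$. Then $\sum_xu(x)\le C\|f\|^2$, where $C$ depends only on $L$ and
$\beta$. For $s>0$ the set $U_s=\{x:u(x)>s\}$ is a finite subset of
$N_R(\supp f)$. Lemma~\ref{le_bethe} gives
\begin{align*}
\ip{F}{Q_XF}&\ge\sum_xu(x)-\frac12\sum_{e\in\Edir_X}\min\bigl(u(te),u(he)\bigr)
=\int_0^\infty\chi(X[U_s])\,ds\\
&\ge-\eta\int_0^\infty\#U_s\,ds\ge-\eta C\|f\|^2 .
\end{align*}
Any $\eta\le\beta/(2C)$ will do.
\end{proof}

\section{Subgraph Counts and the Core}\label{se_core}

\subsection{Two Counting Lemmas}

A \emph{potential edge} is a condition $\sigma(e)i=j$, identified with
$\sigma(\iota e)j=i$. In a basic model,
\begin{equation}\label{eq_spread}
\Prob[\text{$m$ given distinct potential edges all occur}]\le(2/n)^m
\qquad(m\le n/4).
\end{equation}
Indeed, given $l<m$ of them, the next has conditional probability at most
$1/(n-2l-1)$, for each of the three kinds of random permutation.

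\begin{lemma}\label{le_treelike}
Fix $\ell\in\naturals$ and $\zeta>0$. For large $n$, with probability at least
$1-\ee^{-n}$, the graph $G[N_\ell(\{x\})]$ is a tree for all but at most $\zeta n$
vertices $x$.
\end{lemma}

\begin{proof}
If $G[N_\ell(\{x\})]$ is not a tree, it contains a cycle or a loop with $s$
vertices and $s$ edges, for some $1\le s\le2\ell+1$. There are $O(n^s)$ potential
subgraphs of this kind for each $s$. If more than $\zeta n$ vertices are bad, a
greedy choice gives $j=\lfloor\zeta'n\rfloor$ vertex-disjoint such subgraphs. Here
$\zeta'>0$ is a constant, which we may take so small that
$(2\ell+1)\zeta'\le1/4$. By \eqref{eq_spread}, the expected number of unordered
families of this kind is at most $C^j/j!$, which is less than $\ee^{-n}$ for
large $n$.
\end{proof}

\begin{lemma}\label{le_dense}
For each $\eta\in(0,1)$ there are $C_1,\delta_1>0$ such that for all
$n,r\in\naturals$, the probability that some $U\subset V_G$ satisfies
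$$
\#U\le\delta_1n,\qquad\ord_G(U)\ge\max(r,\eta\,\#U)
$$
is at most $\min\bigl((C_1r/n)^r,\ee^{-r}\bigr)$.
\end{lemma}

\begin{proof}
Let $s=\#U$ and $j=\ord_G(U)$. Then $s\le j/\eta$, and $G[U]$ has
$s+j\le\Delta\delta_1n$ edges. We will choose $\delta_1$ with
$\Delta\delta_1\le1/4$. To specify $G[U]$, choose $U$, direct each edge in some way,
choose the set of pairs (tail, image in $B$) that occur, and choose a head for
each pair. By \eqref{eq_spread}, given values of $s$ and $j$ contribute at most
$$
\binom{n\#V_B}{s}2^{\Delta s}s^{s+j}(2/n)^{s+j}
\le\bigl(2^{\Delta+1}\ee\,\#V_B\bigr)^s(2s/n)^j .
$$
The sum over $s\le j/\eta$ is at most $u_j=(C_0j/n)^j$, for some $C_0\ge1$ that
depends only on $B$ and $\eta$. Put $\delta_1=1/(\ee^2C_0\Delta)$. For
$j\le\Delta\delta_1n$ we then have $u_j\le\ee^{-2j}$, and if $j\ge2$, also
$u_j/u_{j-1}\le\ee C_0j/n\le1/\ee$. So the sum over $r\le j\le\Delta\delta_1n$ is
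either empty or at most $2u_r\le\min\bigl((2C_0r/n)^r,\ee^{-r}\bigr)$.
\end{proof}

\subsection{The Core}

\begin{definition}
Let $\eta,\delta>0$. Among the sets $U\subset V_G$ with $\#U\le2\delta n$, consider
those that maximize $\ord_G(U)-\eta\,\#U$, and choose one of least size by any
fixed rule. We call $K=G[U]$ the \emph{$(\eta,\delta)$-core} of $G$.
\end{definition}

\begin{lemma}\label{le_core}
Each component $\psi$ of the $(\eta,\delta)$-core $K$ has
$\ord(\psi)>\eta\,\#V_\psi$. If $\#V_K\le\delta n$, then:
\begin{enumerate}
\item $V_G\setminus V_K$ is $(\eta,\delta n)$-sparse;
\item if $2\ell\eta<1$ and $2\ell\le\delta n$, the identity of $K$ extends to an
isomorphism over $B$ between the subgraphs induced on $N_\ell(V_K)$ in $G$ and in
$K^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
A component with $\ord(\psi)\le\eta\,\#V_\psi$ could be removed without decreasing
the maximized quantity, contrary to minimality. Now let $\#V_K\le\delta n$. If $U$
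is disjoint from $V_K$ and $\#U\le\delta n$, maximality gives
\begin{equation}\label{eq_maximal}
\ord_G(V_K\cup U)-\ord(K)\le\eta\,\#U .
\end{equation}
The left side is at least $\ord_G(U)$, which proves (1).

For (2), choose for each vertex of $N_\ell(V_K)\setminus V_K$ an edge to a vertex
nearer to $K$. Suppose that $G[N_\ell(V_K)]$ has an edge that is neither chosen nor
in $K$. Follow the chosen edges from its ends to $K$, and let $U$ be the set of
vertices outside $K$ that are met. Then $\#U\le2\ell$, while the left side of
\eqref{eq_maximal} is at least $1$, a contradiction. So $G[N_\ell(V_K)]$ is $K$ with
trees attached. It contains all the edges at each vertex whose distance from $K$
is less than $\ell$. It is therefore the result of the first $\ell$ rounds in the
construction of $K^+$.
\end{proof}

\section{Positivity on Bounded Functions}\label{se_bounded}

This section is devoted to the following lemma.

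\begin{lemma}\label{le_bounded}
Let $L$ be a local operator with $L_T\ge0$, and let $\beta>0$. In any basic model
there is a $c>0$ such that for large $n$, with probability at least $1-\ee^{-cn}$,
every new $f$ with $\|f\|_\infty\le1$ satisfies $\ip{f}{L_Gf}\ge-\beta n$.
\end{lemma}

In the permutation model one could also derive this from \cite{BC} and
concentration of measure; see \cite{BS,Shr} for deductions of that kind. We give
a direct proof, valid in all basic models.

\subsection{A Gaussian Kernel}

Apply Lemma~\ref{le_linear} to $L+\beta I/(2\#V_B)$, and then change variables by
$F(x)\mapsto\Sigma_x^{-1/2}F(x)$. Both steps preserve new functions and are bounded
on $\ell^\infty$. After rescaling $f$ and $\beta$, it therefore suffices to treat a
positive operator $L=Q$ of range one, say with $Q_T\ge aI$, for which
$\Sigma_v=I$ for all $v$. In this case
$$
\Sigma_e=\begin{pmatrix}I&\Theta_e\\ \Theta_e^{\mathsf T}&I\end{pmatrix},
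\qquad\|\Theta_e\|\le1 .
$$
The density of the centred Gaussian law of covariance $\Sigma_e$, with respect to
the standard Gaussian law on $\reals^{2D}$, is
$$
\kappa_e(z,z')=(\det\Sigma_e)^{-1/2}\exp\bigl(-b_e(z,z')/2\bigr).
$$
By \eqref{eq_bethe} and \eqref{eq_det}, every $\xi\colon V_G\to\reals^D$ satisfies
\begin{equation}\label{eq_energy}
\sum_{e\in\Edir_G}\log\kappa_e(\xi(te),\xi(he))
=\|\xi\|^2-\ip{\xi}{Q_G\xi}-n\tr_B\log\Sigma .
\end{equation}
If $g,g'$ are independent standard Gaussian vectors and $u,u'\in\reals^D$, then
\begin{equation}\label{eq_shift}
\EE\,\kappa_e(g+u,g'+u')=\exp\ip{u}{\Theta_eu'} .
\end{equation}
Indeed, the left side is the expectation of
$\exp(\ip uz+\ip{u'}{z'}-|u|^2/2-|u'|^2/2)$ when $(z,z')$ is a centred Gaussian of
covariance $\Sigma_e$.

Next we discretize. Let $\zeta>0$ and $\omega(z,z')=1+|z|^4+|z'|^4$. There are a
partition of $\reals^D$ into finitely many Borel \emph{cells}, and positive
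functions $\tilde\kappa_e$ that are constant on products of cells, such that
$\tilde\kappa_{\iota e}(z',z)=\tilde\kappa_e(z,z')$ and
\begin{equation}\label{eq_discrete}
\tilde\kappa_e\le\kappa_e+\zeta\omega,\qquad
\log\tilde\kappa_e\ge\log\kappa_e-\zeta\omega .
\end{equation}
To construct them, let one cell be the exterior of a large ball, and put
$\tilde\kappa_e=1$ when either argument lies in it. There \eqref{eq_discrete} holds
because $\log\kappa_e$ is a quadratic polynomial. Cut the ball into small cells,
and on a product of two of them let $\tilde\kappa_e$ be the infimum of $\kappa_e$.

\subsection{The Partition Function and Its Mean}

For $\xi\colon V_B\times[n]\to\reals^D$ put
$$
W_G(\xi)=\prod_{e\in\Edir_G}\tilde\kappa_e(\xi(te),\xi(he))^{1/2},\qquad
\bar\kappa_e(\xi)=\frac1{n^2}\sum_{i,j\in[n]}\tilde\kappa_e(\xi(te,i),\xi(he,j)),
$$
where $e\in\Edir_B$ in the second formula. Note that $\bar\kappa_e(\xi)$ does not
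depend on $G$. With $\gamma$ the standard Gaussian measure, define
$$
Z(G)=\int W_G(\xi)\prod_{e\in\Edir_B}\bar\kappa_e(\xi)^{-n/2}\,d\gamma(\xi).
$$

\begin{lemma}\label{le_mean}
There is a $C$, depending on the discretization, such that $\EE Z(G)\le n^C$ for
all $n\ge2$.
\end{lemma}

\begin{proof}
It is enough to show, for each $\xi$, that
$\EE W_G(\xi)\le n^C\prod_e\bar\kappa_e(\xi)^{n/2}$. By independence we may treat
each edge of $B$ separately. Let $m$ be the number of cells, and let $x_i$ and
$y_i$ be the cells of $\xi(te,i)$ and $\xi(he,i)$.

Let $X_1,\dots,X_n$ be independent samples from the empirical distribution of
$(x_i)$. They form a rearrangement of $(x_i)$ with probability at least
$(n+1)^{-m}$, since the cell counts of $(x_i)$ are the most likely of at most
$(n+1)^m$ possibilities \cite[Section~11.1]{CT}. Given this event, the
rearrangement is uniform. Define $Y_1,\dots,Y_n$ from $(y_i)$ in the same way,
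independently.

If $\sigma(e)$ is a uniform permutation, it follows that
$$
\bar\kappa_e^{\,n}=\EE\prod_{i=1}^n\tilde\kappa_e(X_i,Y_i)
\ge(n+1)^{-2m}\,\EE\prod_{i=1}^n\tilde\kappa_e(x_i,y_{\sigma(e)i}).
$$
The last product is the joint contribution of $e$ and $\iota e$ to $W_G$, and
$\bar\kappa_{\iota e}=\bar\kappa_e$. A uniform $n$-cycle costs a further factor $n$,
being a uniform permutation conditioned on an event of probability $1/n$. If $e$
is a half-loop, we pair $X_{2i-1}$ with $X_{2i}$ and obtain
$$
\bar\kappa_e^{\,\lfloor n/2\rfloor}
\ge(n+1)^{-m}\,\EE\prod_{i<\sigma(e)i}\tilde\kappa_e(x_i,x_{\sigma(e)i}).
$$
For even $n$ the product is the contribution of $e$ to $W_G$. For odd $n$, the
fixed point and the rounding of $n/2$ cost a constant factor, because
$\tilde\kappa_e$ takes finitely many positive values.
\end{proof}

\subsection{Proof of Lemma~\ref{le_bounded}}

\begin{proof}
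Let $\phi(\lambda)=1/\max(\lambda,a)$, so that $\phi(Q_T)=\Sigma$. Put
$S=\phi(Q_G)$ and $N=Dn\,\#V_B$. For every $G$, the matrix $S$ is positive definite,
$\|S\|\le1/a$, and $\Tr(Q_GS)\le N$.

Put $\theta=\min\bigl(1,\beta/(2\#\Edir_B)\bigr)$. We will choose $\zeta$, then the
discretization, and then $\zeta'\in(0,\zeta]$. The constants in $O(\zeta)$ below
depend only on $B$ and $Q$. Call $G$ \emph{good} if
$$
\log\det S\ge n(\tr_B\log\Sigma-\zeta')
$$
and $\|S_{xx}-I\|\le\zeta'$ for all but at most $\zeta'n$ vertices $x$. If $p$ is a
polynomial of degree at most $\ell$ and $G[N_\ell(\{x\})]$ is a tree, then
$p(Q_G)_{xx}$ equals the corresponding block of $p(Q_T)$. Approximating $\phi$ and
$\log\phi$ uniformly by polynomials on $[-\Lambda(Q),\Lambda(Q)]$, we see from
Lemma~\ref{le_treelike} that for large $n$, $G$ is good with probability at least
$1-\ee^{-n}$.

Suppose that $G$ is good, and that $f$ is new with $\|f\|_\infty\le1$ and
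$\ip{f}{Q_Gf}<-\beta n$. Let $\xi$ be Gaussian with mean $\theta^{1/2}f$ and
covariance $S$; expectations are now over $\xi$. The relative entropy of its law
with respect to $\gamma$ is
$$
\mathcal H=\tfrac12\bigl(\EE\|\xi\|^2-N-\log\det S\bigr).
$$
Two applications of Jensen's inequality give
\begin{equation}\label{eq_jensen}
\log Z(G)\ge\EE\log W_G(\xi)-\mathcal H
-\frac n2\sum_{e\in\Edir_B}\log\EE\,\bar\kappa_e(\xi).
\end{equation}
The fourth moments of the $\xi(x)$ are bounded in terms of $Q$. So
\eqref{eq_energy} and \eqref{eq_discrete} yield
\begin{align}
\EE\log W_G(\xi)-\mathcal H
&\ge\tfrac12\bigl(N-\Tr(Q_GS)-\theta\ip{f}{Q_Gf}\bigr)\notag\\
&\qquad+\tfrac12\bigl(\log\det S-n\tr_B\log\Sigma\bigr)-O(\zeta)n\notag\\
&\ge\bigl(\theta\beta/2-O(\zeta)\bigr)n .\label{eq_gain}
\end{align}

To bound $\EE\,\bar\kappa_e(\xi)$, consider the $n^2$ pairs $(x,y)$ with $x$ over $te$
and $y$ over $he$. We have $\sum_{x,y}\|S_{xy}\|^2\le\Tr S^2\le N/a^2$. So for large
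$n$, all but $3\zeta'n^2$ of these pairs satisfy $x\ne y$ and
$$
\|S_{xx}-I\|,\ \|S_{yy}-I\|,\ \|S_{xy}\|\le\zeta' .
$$
For such a pair, the total variation distance between the laws of
$(\xi(x),\xi(y))$ and $(g+\theta^{1/2}f(x),\,g'+\theta^{1/2}f(y))$ is bounded by a
quantity that depends only on $D$ and $\zeta'$ and tends to $0$ with $\zeta'$. Since
$\tilde\kappa_e$ is bounded, we can choose $\zeta'$ so that replacing the first law by
the second, for all pairs, changes $\EE\,\bar\kappa_e(\xi)$ by at most $\zeta$. Then
\eqref{eq_discrete} and \eqref{eq_shift} give
\begin{equation}\label{eq_cost}
\EE\,\bar\kappa_e(\xi)\le\frac1{n^2}\sum_{x,y}
\exp\bigl(\theta\ip{f(x)}{\Theta_ef(y)}\bigr)+O(\zeta)\le1+\theta^2+O(\zeta).
\end{equation}
In the last step we used $\ee^u\le1+u+u^2$ for $|u|\le1$. The linear terms sum to
zero because $f$ is new.

The gain \eqref{eq_gain} is linear in $\theta$, and the cost \eqref{eq_cost} is
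quadratic. By \eqref{eq_jensen},
$$
\frac1n\log Z(G)\ge\frac{\theta\beta}2-\frac{\theta^2\#\Edir_B}2-O(\zeta)
\ge\frac{\theta\beta}8,
$$
if $\zeta$ was chosen small enough. By Lemma~\ref{le_mean} and Markov's inequality,
the probability that such an $f$ exists is at most
$\ee^{-n}+n^C\ee^{-\theta\beta n/8}$.
\end{proof}

\section{Proof of Theorem~\ref{th_structure}}\label{se_structure}

\subsection{Combining the Two Positivity Lemmas}

\begin{lemma}\label{le_glue}
Let $L$ be a local operator of range $R$ with $L_T\ge0$, and let $0<\beta<1$. There
is an $\eta>0$ such that for each $\delta\in(0,1)$ there is a $c>0$ with the
following property. For large $n$, with probability at least $1-\ee^{-cn}$, every
$f$ for which $N_R(\supp f)$ is $(\eta,\delta n)$-sparse in $G$ satisfies
$$
\ip{Pf}{L_GPf}\ge-\beta\|f\|^2 .
$$
\end{lemma}

\begin{proof}
Let $\Lambda=\Lambda(L)$ and $\alpha=\beta/(2+7\Lambda)$. Take $\eta$ from
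Lemma~\ref{le_sparse}, with $\alpha$ in place of $\beta$. Given $\delta$, put
$$
s_j=(\Delta^{R+1}/\delta)^{1/2}\alpha^{-j},\qquad 0\le j\le m=\lceil\alpha^{-2}\rceil .
$$
By Lemma~\ref{le_bounded} and scaling, with probability at least $1-\ee^{-cn}$
every new $g$ with $\|g\|_\infty\le2s_m$ has $\ip{g}{L_Gg}\ge-\alpha n$. Assume this
event, and write $[f,g]=\ip{Pf}{L_GPg}=\ip{f}{L_GPg}$.

Normalize $f$ so that $\|f\|^2=n$. For some $j<m$, the vertices with
$s_j<|f(x)|\le s_{j+1}$ contribute at most $\alpha^2n$ to $\|f\|^2$. Write
$f=f_1+f_2+f_3$, where the summands are the restrictions of $f$ to the sets where
$|f|\le s_j$, where $s_j<|f|\le s_{j+1}$, and where $|f|>s_{j+1}$. We make four
estimates.
\begin{enumerate}
\item Since $\|f_2\|\le\alpha n^{1/2}$, we have
$[f,f]\ge[f_1+f_3,f_1+f_3]-2\Lambda\alpha n$.
\item Since $\|Pf_1\|_\infty\le2s_m$, we have $[f_1,f_1]\ge-\alpha n$.
\item Since $\sum_x|f_3(x)|\le n/s_{j+1}$ and $\|L_GPf_1\|_\infty\le2\Lambda s_j$, we
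have $2|[f_3,f_1]|\le4\Lambda\alpha n$.
\item The support of $f_3$ has at most $n/s_1^2=\alpha^2\delta n/\Delta^{R+1}$
vertices. So $N_R(\supp f_3)$ has at most $\delta n$ vertices, and is therefore
$\eta$-sparse. Lemma~\ref{le_sparse} and \eqref{eq_old} give
$$
[f_3,f_3]\ge\ip{f_3}{L_Gf_3}-\Lambda\|f_3-Pf_3\|^2\ge-\alpha n-\Lambda\alpha n .
$$
\end{enumerate}
Together these give $[f,f]\ge-(2+7\Lambda)\alpha n=-\beta n$.
\end{proof}

\subsection{Localization and Comparison of Spectra}

\begin{proof}[Proof of Theorem~\ref{th_structure}]
Let $\Lambda=\Lambda(M)$ and $\theta=\epsilon/(6\Lambda)$. Let $p$ be a real
polynomial that is within $\theta^2/4$ of
$\theta^2/4-2\dist(\,\cdot\,,\Spec M_T)/\epsilon$ on $[-\Lambda,\Lambda]$. On this
interval,
$$
p\le\theta^2/2\ \text{ everywhere},\qquad p\ge0\ \text{ on }\Spec M_T,\qquad
p\le-1\ \text{ on }\Omega .
$$
Thus $L=p(M)$ satisfies $L_T\ge0$. Let $R\ge1$ be a range for both $L$ and $M$.
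Choose $\eta<1/(4R)$ small enough for Lemmas~\ref{le_sparse} and~\ref{le_glue} with
$\beta=\theta^2/2$. Then choose $\delta$ with $2\delta\le\delta_1$, where $\delta_1$
comes from Lemma~\ref{le_dense}, and with $\Delta^{R+1}\delta\le\theta^2$. Let $K$ be
the $(\eta,\delta)$-core of $G$.

Part (1) follows from Lemmas~\ref{le_core} and~\ref{le_dense}. The same lemmas show
that
$$
\Prob[\#V_K>\delta n]\le\Prob[\ord(K)\ge\eta\delta n]\le\ee^{-\eta\delta n}.
$$
We prove (a) and (b) assuming that $\#V_K\le\delta n$, that the conclusion of
Lemma~\ref{le_glue} holds, and that $4R\le\delta n$. Note that
$\#N_R(V_K)\le\theta^2n\le\epsilon n$.

\emph{Localization.} Let $X$ be $G$ or $K^+$. On $K^+$ we take $P=I$ and regard all
functions as new. Let $\Pi$ be the product of $P$ and the spectral projection of
$M_X$ for $\Omega$. Suppose that $g$ vanishes on $N_R(V_K)$. Then $N_R(\supp g)$ is
disjoint from $V_K$. In $G$ this set is $(\eta,\delta n)$-sparse, by
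Lemma~\ref{le_core}. In $K^+$ it induces a forest, so it is $\eta$-sparse. By
Lemma~\ref{le_glue} or Lemma~\ref{le_sparse}, respectively,
$$
-\tfrac12\theta^2\|g\|^2\le\ip{Pg}{p(M_X)Pg}\le\tfrac12\theta^2\|g\|^2-\|\Pi g\|^2 .
$$
So $\|\Pi\,\II\|\le\theta$, where $\II$ is multiplication by the indicator of the
complement of $N_R(V_K)$. Taking adjoints gives
\begin{equation}\label{eq_local}
\|\II f\|\le\theta\|f\|\qquad\text{whenever }\Pi f=f .
\end{equation}
For $X=G$ this proves (b).

\emph{Comparison.} Let $(X,Y)$ be $(G,K^+)$ or $(K^+,G)$. We may assume that
$J=[\lambda-u,\lambda+u]$ is contained in $[-\Lambda,\Lambda]$. Let $f$ be a new unit
vector in the spectral subspace of $M_X$ for $J$, and let $f'=f-\II f$. By
\eqref{eq_local},
$$
\|f'\|\ge1-\theta,\qquad\|(M_X-\lambda)f'\|\le u+2\Lambda\theta .
$$
Lemma~\ref{le_core}, with $\ell=2R$, lets us view $f'$ as a function on $Y$. Every
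walk of length at most $R$ that ends in $\supp f'$ lies in $N_{2R}(V_K)$. Hence
$\|(M_Y-\lambda)f'\|=\|(M_X-\lambda)f'\|$. Put $f''=Pf'$ on $Y$. By \eqref{eq_old} we
have $\|f''\|\ge1-2\theta$, and so
$$
\|(M_Y-\lambda)f''\|\le u+2\Lambda\theta\le(u+\epsilon)(1-2\theta)
\le(u+\epsilon)\|f''\| .
$$
The middle inequality holds because $u+\epsilon\le2\Lambda$ and
$6\Lambda\theta=\epsilon$. As $f''\ne0$, its projection onto the spectral subspace of
$M_Y$ for $J^\epsilon$ is nonzero. This projection is new and depends linearly on
$f$. We have thus injected the new spectral subspace of $M_X$ for $J$ into that of
$M_Y$ for $J^\epsilon$, which proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co_local}]
Since $\ee^{x}\ge(x/r)^r$ for $x\ge0$, we have
\begin{equation}\label{eq_absorb}
(Cr/n)^r+\ee^{-cn}\le\bigl((C+1/c)\,r/n\bigr)^r .
\end{equation}
Small $n$ are covered by enlarging the constant. So we may assume that
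$\ord(K)\le r-1$ and that (a) and (b) of Theorem~\ref{th_structure} hold. By (b),
restriction to $N_R(V_K)$ is injective on the span of the eigenfunctions in
question. Their number is therefore at most $D\,\#N_R(V_K)=O(r-1)$. By (a), with
$J$ a single point, each of the eigenvalues is within $\epsilon$ of
$\Spec M_{\psi^+}$ for some component $\psi$ of $K$. All components have positive
order, so $\ord(\psi)<r$ and $\#V_\psi\le Cr$.
\end{proof}

\section{Proof of Theorem~\ref{th_main}}\label{se_tangles}

In this section $\mu_1(B)>1$. The Hashimoto matrix is not self-adjoint, so we
study it through the scalar local operator $A^{(k)}$, whose $(x,y)$ entry counts
the non-backtracking walks of length $k$ from $x$ to $y$.

\subsection{Two Lemmas on Non-Backtracking Walks}

The first lemma is a variant of Haagerup's inequality \cite{Haa}. Its point is
that the constant does not depend on $\psi$.

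\begin{lemma}\label{le_haagerup}
For each $\rho>\mu_1^{1/2}(B)$ there is a $C$ such that
$$
\|A^{(k)}_{\psi^+}\|\le C(k+1)\rho^k
$$
for all $k\in\naturals$ and all finite connected \'etale $\psi$ with
$\mu_1(\psi)<\rho$. In particular, this bound holds on $T$.
\end{lemma}

\begin{proof}
Choose $C$ so that for all $j\ge0$, at most $C\rho^{2j}$ non-backtracking walks of
length $j$ start at any vertex of $B$. The same then holds in every cover. Fix a
vertex $x$ of $\psi^+$. A closed non-backtracking walk of positive length from $x$
follows the path from $x$ to $\psi$, moves within $\psi$, and returns along that
path. So the number of closed non-backtracking walks of length $j$ from $x$ is at
most $C_x\rho^j$, where $C_x$ may depend on $x$ and $\psi$.

The $(x,x)$ entry of $(A^{(k)}_{\psi^+})^m$ counts the closed walks $w_1\cdots w_m$
from $x$ in which each $w_i$ is non-backtracking of length $k$. Let $z_i$ be the
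non-backtracking walk obtained by reducing $w_1\cdots w_i$. To pass from $z_{i-1}$
to $z_i$, one cancels the last $j_i$ edges of $z_{i-1}$ against the first $j_i$
edges of $w_i$, for some $0\le j_i\le k$, and appends the other $k-j_i$ edges of
$w_i$. Given $j_i$ and $z_i$, the pair $(z_{i-1},w_i)$ is determined by the cancelled
piece, for which there are at most $C\rho^{2j_i}$ choices. Also, $z_m$ is closed and
has length $mk-2\sum_ij_i$. Hence the entry is at most
$$
\sum_{j_1,\dots,j_m}C_x\,\rho^{mk-2\sum j_i}\prod_{i=1}^mC\rho^{2j_i}
\le C_x\bigl(C(k+1)\rho^k\bigr)^m .
$$
Let $m\to\infty$ through even values. It follows that the spectral measure at every
vertex is supported where $|\lambda|\le C(k+1)\rho^k$, which proves the lemma.
\end{proof}

\begin{lemma}\label{le_hashimoto}
If $H_G$ has a new eigenvalue $\mu$ with $|\mu|>1$, then for all $k\in\naturals$,
$$
\max\bigl(\rho^\new(A^{(k)}_G),\rho^\new(A^{(k+1)}_G)\bigr)
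\ge\frac{|\mu|^2-1}{2\Delta}\,|\mu|^k .
$$
\end{lemma}

\begin{proof}
Let $y\ne0$ be new with $H_Gy=\mu y$. The complex-valued function
$f(x)=\sum_{te=x}y(e)$ is new. From $\mu y(e)=f(he)-y(\iota e)$, and the same
equation for $\iota e$, we get
$$
(\mu^2-1)y(e)=\mu f(he)-f(te).
$$
In particular $f\ne0$. Now $\mu^kf(x)$ is the sum of $y(e_{k+1})$ over the
non-backtracking walks $e_1\cdots e_{k+1}$ from $x$. Therefore
$$
(\mu^2-1)\mu^kf=\mu A^{(k+1)}_Gf-A^{(k)}_G\bigl((\deg-1)f\bigr).
$$
The function $(\deg-1)f$ is new, since the degree is constant on fibres. Take
norms and use $|\mu|\le\Delta$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{th_main}(1)]
Let $\rho=\nu+\epsilon/2$, and let $C$ be as in Lemma~\ref{le_haagerup}. Fix $k$ so
large that
$$
\frac{(\nu+\epsilon)^2-1}{2\Delta}(\nu+\epsilon)^k>\lambda_0+1,
\qquad\text{where }\lambda_0=C(k+2)\rho^{k+1}.
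$$
Let $M=A^{(k)}\oplus A^{(k+1)}$, a local operator with $D=2$ that does not depend on
$n$ or $r$. Suppose that $G\in\TF$. By Lemma~\ref{le_haagerup}, the interval
$[-\lambda_0,\lambda_0]$ contains $\Spec M_T$, and it contains $\Spec M_{\psi^+}$ for
every connected $\psi\subset G$ of order less than $r$. If also
$\rho^\new(H_G)\ge\nu+\epsilon$, then by Lemma~\ref{le_hashimoto}, $M_G$ has a new
eigenvalue of modulus greater than $\lambda_0+1$. So the conclusion of
Corollary~\ref{co_local}, with $1/2$ in place of $\epsilon$, fails for $G$. That
corollary gives the required bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co_regular}]
Here $\mu_1(B)=d-1$. Let $f\ne0$ be new, with $A_Gf=\lambda f$ and
$|\lambda|\ge\nu+(d-1)/\nu+\epsilon$. Let $\mu$ be the root of larger modulus of
$\mu^2-\lambda\mu+d-1=0$. Then $|\mu|\ge\nu+\epsilon$, since $s\mapsto s+(d-1)/s$ is
increasing with slope less than $1$ for $s\ge(d-1)^{1/2}$. The function
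$y(e)=\mu f(he)-f(te)$ is new and nonzero, and $H_Gy=\mu y$. So the bound follows
from Theorem~\ref{th_main}(1). As $A_G$ has $O(n)$ eigenvalues, we get
$\tau_{\rm alg}(\nu,r)\ge r-1$, and hence $\tau_{\rm alg}=+\infty$.
\end{proof}

\subsection{The Lower Bound}

We first show that every tangle, however many vertices it has, contains a dense
subgraph.

\begin{lemma}\label{le_tangle_dense}
For each $\nu>\mu_1^{1/2}(B)$ there is an $\eta\in(0,1)$ such that every \'etale
$(\ge\nu)$-tangle $\psi$ has a set $U\subset V_\psi$ with $\ord_\psi(U)>\eta\,\#U$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le_haagerup} there is a $k$ for which $\lambda_0=\|A^{(k)}_T\|$ satisfies
$\lambda_0+1<\nu^k$. Take $\eta$ from Lemma~\ref{le_sparse}, for
$L=\lambda_0I-A^{(k)}$ and $\beta=1$. Suppose that $V_\psi$ is $\eta$-sparse in $\psi$.
Every finite $U\subset V_{\psi^+}$ has $\ord_{\psi^+}(U)\le\ord_\psi(U\cap V_\psi)$, so
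all of $V_{\psi^+}$ is $\eta$-sparse. Hence $A^{(k)}_{\psi^+}\le(\lambda_0+1)I$. This
operator has non-negative entries, so its norm is at most $\lambda_0+1$. Thus $\psi$
has at most $(\#V_\psi)(\lambda_0+1)^m$ non-backtracking walks of length $km$. It
follows that $\mu_1(\psi)^k\le\lambda_0+1<\nu^k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}(2)]
Take $\eta$ from Lemma~\ref{le_tangle_dense}, and $C_1,\delta_1$ from
Lemma~\ref{le_dense}. Fix an even integer
$m_0\ge\max\bigl(4,2C_1,1/(\eta\delta_1)\bigr)$, and put $c=1/(2m_0)$. For $r\le cn$ let
$m=m_0r$, so that $m\le n-m$.

Consider first a random cover of any degree $n'\ge m$. If it contains a
$(\ge\nu)$-tangle $\psi$ of order less than $r$, then some $U\subset V_\psi$ has
$\eta\,\#U<\ord_\psi(U)<r$, and so $\#U\le\delta_1n'$. By Lemma~\ref{le_dense}, with $1$
in place of $r$, this has probability at most $C_1/n'\le1/2$.

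Now let $\mathcal F$ be the event that every $\sigma(e)$ preserves $[m]$. A uniform
permutation does so with probability $\binom nm^{-1}$. Our random involution does
so with at least this probability, since it always preserves some set of the even
size $m$ and its law is invariant under conjugation. Hence
$$
\Prob[\mathcal F]\ge\binom nm^{-\#E_B}\ge\Bigl(\frac m{\ee n}\Bigr)^{m\#E_B}
\ge(r/n)^{m\#E_B}.
$$
Given $\mathcal F$, the graph $G$ is the disjoint union of independent covers of
degrees $m$ and $n-m$, each drawn from the permutation-involution model. So
$G\in\TF$ with conditional probability at least $1/4$.

On $\mathcal F$, lift a Perron eigenvector of $H_B$ to $G$, and multiply it by $1/m$ on
the first cover and by $-1/(n-m)$ on the second. The result is a new eigenfunction
with eigenvalue $\mu_1(B)\ge\nu+\epsilon$. Since $r/n\le1/4$, the claim holds with
$C'=m_0\#E_B+1$.
\end{proof}

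\section{The Bouquet of Whole-Loops}\label{se_bouquet}

We close with the proof of Theorem~\ref{th_staircase}. Here $B$ is the bouquet of
$d/2$ whole-loops, and $\|A_T\|=2(d-1)^{1/2}$. In view of
Theorem~\ref{th_structure}, the main task is to find the least order that a graph
needs in order to produce $k$ outliers.

\subsection{The Order Needed for Each Outlier}

\begin{lemma}\label{le_count}
Let $m\in\naturals$, $\nu>2m-1$, and $\lambda=\nu+(d-1)/\nu$. If $\psi$ is finite,
connected, \'etale over $B$, and of positive order, then
$$
\cN\bigl(A_{\psi^+};(\lambda,\infty)\bigr)\le\ord(\psi)/m .
$$
\end{lemma}

\begin{proof}
Deleting a leaf changes neither $\psi^+$ nor $\ord(\psi)$. So we may assume that all
degrees in $\psi$ are at least $2$. Give each vertex of $\psi$ the weight
$\deg_\psi(x)-2\ge0$; the total weight is $2\ord(\psi)$. A \emph{chain} is a path in
$\psi$, possibly closed, whose ends have degree at least $3$ and whose interior
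vertices have degree $2$. Call a vertex \emph{heavy} if its degree is at least
$2m+2$, and \emph{critical} if its degree is $2m+1$.

We first construct a set $Y$ of at most $\ord(\psi)/m$ vertices, all of degree at
least $3$, that contains every heavy vertex, and such that each critical vertex
outside $Y$ is joined to $Y$ by a chain. Let $O$ be the set of critical vertices
that are not joined by a chain to a heavy vertex. A vertex of $O$ has odd degree,
so some chain joins it to a different vertex, which is not heavy. Take a minimal
family of such chains whose ends cover $O$. By minimality, each chain has an end
that lies on no other chain of the family. So the chains form vertex-disjoint
stars. Let $Y$ consist of the heavy vertices and one centre from each star. A star
has no heavy vertex, and its weight is at least $(2m-1)+1$. A heavy vertex also has
weight at least $2m$. Hence $2m\,\#Y\le2\ord(\psi)$, as required.

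It now suffices to prove that $\ip{f}{(\lambda-A_{\psi^+})f}\ge0$ whenever $f$
vanishes on $Y$. Since $\psi^+$ is $d$-regular,
\begin{equation}\label{eq_charge}
\nu\ip{f}{(\lambda-A_{\psi^+})f}=(\nu^2-1)\sum_xf(x)^2
+\sum_{\text{edges }xy}\bigl(f(x)^2+f(y)^2-2\nu f(x)f(y)\bigr).
\end{equation}
The term of an edge $xy$ can be written in two ways:
$$
\bigl(f(x)-\nu f(y)\bigr)^2-(\nu^2-1)f(y)^2
=\nu\bigl(f(x)-f(y)\bigr)^2-(\nu-1)\bigl(f(x)^2+f(y)^2\bigr).
$$
So for each edge we may either charge $\nu^2-1$ to one end, or charge $\nu-1$ to each
end. The sum \eqref{eq_charge} is non-negative if no vertex outside $Y$ is charged
more than $\nu^2-1$ in total.

Charge each edge outside $\psi$ to its end farther from $\psi$. For each critical
vertex outside $Y$, select one chain from it to $Y$, and charge each edge of this
chain to the end that comes later on the way to $Y$. The selected chains are
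distinct, so they share no edges or interior vertices. Charge every other edge to
both ends. A vertex outside $\psi$, or in the interior of a selected chain, is
charged exactly $\nu^2-1$. Any other vertex outside $Y$ is charged at most
$2m(\nu-1)\le\nu^2-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_staircase}}

\begin{proof}
The only old eigenvalue is $d>\lambda$. So $\lambda_{k+1}(G)>\lambda$ exactly when at
least $k$ new eigenvalues exceed $\lambda$.

For the upper bound, choose $\nu'$ with $\max(2m-1,(d-1)^{1/2})<\nu'<\nu$, and put
$\lambda'=\nu'+(d-1)/\nu'$. Apply Theorem~\ref{th_structure} to the adjacency operator,
with $\epsilon<\min(1,\lambda-\lambda')$ and $J=[\lambda,d]$. Outside an event of
probability $\ee^{-cn}$, the inequality $\lambda_{k+1}(G)>\lambda$ implies
$$
k\le\cN\bigl(A_{K^+};(\lambda',\infty)\bigr)\le\ord(K)/m,
$$
by Lemma~\ref{le_count} applied to each component of $K$. Now use part (1) of
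Theorem~\ref{th_structure} and \eqref{eq_absorb}, with $r=mk$.

For the lower bound we plant $k$ copies of the tangle used by Friedman \cite{F08}.
Let $\psi$ be a single vertex with the first $m+1$ loops of $B$. Since
$(2m+1)^2>d-1$, the function $x\mapsto(2m+1)^{-\dist(x,\psi)}$ is an $\ell^2$
eigenfunction of $A_{\psi^+}$. Its eigenvalue is $2m+1+(d-1)/(2m+1)>\lambda$.
Truncating it gives a unit vector $g\ge0$, supported within some distance $R$ of
$\psi$, with $\lambda''=\ip{g}{A_{\psi^+}g}>\lambda$.

For $U\subset[n]$ of size $k\le n^{1/3}$, let $\mathcal F_U$ be the event that $U$ is
exactly the set of common fixed points of the first $m+1$ permutations, and that
the points of $U$ are at pairwise distance greater than $2R+1$ in $G$. These events
are disjoint. The $m+1$ permutations fix $U$ pointwise with probability
$((n-k)!/n!)^{m+1}$. Given this, they have another common fixed point with
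probability at most $(n-k)^{-m}$. Also, counting as in \eqref{eq_spread}, the
expected number of paths of length at most $2R+1$ between distinct points of $U$ is
$O(k^2/n)$. So for large $n$,
$$
\sum_U\Prob[\mathcal F_U]\ge\frac12\binom nk\Bigl(\frac{(n-k)!}{n!}\Bigr)^{m+1}
\ge\frac{n^{-mk}}{2\,k!}.
$$

Assume $\mathcal F_U$. For each $u\in U$ there is a covering map $\varphi_u$ from
$\psi^+$ onto the component of $u$ that takes the vertex of $\psi$ to $u$. Put
$$
f_u(x)=\Bigl(\sum_{\varphi_u(y)=x}g(y)^2\Bigr)^{1/2}.
$$
Then $\|f_u\|=1$, and Cauchy--Schwarz over the lifts of each directed edge gives
$\ip{f_u}{A_Gf_u}\ge\lambda''$. The supports of the $f_u$ are disjoint and
non-adjacent, and have total size $O(k)$. By \eqref{eq_old}, for large $n$ every
nonzero $f$ in their span satisfies
$$
\ip{Pf}{A_GPf}\ge\bigl(\lambda''-O(k/n)\bigr)\|f\|^2>\lambda\|Pf\|^2 .
$$
Hence at least $k$ new eigenvalues of $A_G$ exceed $\lambda$.
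\end{proof}

\end{document}
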